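# Optimal control of the low-temperature Ising model at finite adjustment times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker may flip one spin every $\kappa$ steps of the Metropolis dynamics on the $N\times N$ torus ($N\ge 11$, field $h\in(0,1)$), and wants to turn a rectangular droplet into the all-plus configuration. De Jongh, Boucherie and van Lieshout found the optimal policy of an auxiliary Markov decision process, in which both $\kappa$ and the inverse temperature $\beta$ are infinite. We treat the original process. Fix a discount factor $\gamma\in(0,1)\setminus\{15/17\}$ per decision. We prove that, at every rectangular droplet, all optimal actions are of the type prescribed by their policy once $\kappa\ge CN^3$ and $\beta\ge C(N+\log\kappa)$, where $C=C(\gamma,h)$. For $\gamma<5/36$ the order $N^3$ cannot be lowered. At zero temperature we also determine the minimal expected time to the target, up to absolute constants, for every $\kappa$ and every rectangle. From a $2\times2$ seed it has order $N^2\sqrt\kappa+N\kappa$, and it equals $(9/4+o(1))N\kappa$ if $N\to\infty$ and $\kappa/N^2\to\infty$.

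## 1 Introduction

At low temperature and in a weak positive field, the Ising model leaves the minus phase very slowly, by growing a droplet of plus spins [4]. De Jongh, Boucherie and van Lieshout [1] asked how best to speed up this growth by flipping one spin every $\kappa$ Metropolis steps. They cast the question as a *spatiotemporal Markov decision process* (STMDP) and replaced it by an *auxiliary MDP*, in which the temperature is zero and the system relaxes completely between decisions. Their main theorem [1, Theorem 3.1] lists the optimal actions of the auxiliary MDP and finds a change of strategy at the discount factor $15/17$. For the original process they give a qualitative operator approximation and simulations. They leave short adjustment times $\kappa$ as an open problem.

Later work keeps a reduced state space. De Jongh, Spitoni and Cirillo [2] study two seeds, with a rigorous solution for two stripes. Baldassarri and de Jongh [3] solve a reduced MDP for Kawasaki dynamics.

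We remove the reduction. The initial configuration is a rectangle, but the process moves on all $2^{N^2}$ configurations, and policies may exploit unfinished rows, surviving isolated spins and additional clusters. There are three results.

- For a fixed discount factor per decision, other than $15/17$, the list of [1] describes the optimal actions at rectangles in the original process. It suffices that $\kappa$ is a large multiple of $N^3$ or more, and that $\beta$ is a large multiple of $N+\log\kappa$ or more.
- For every $\kappa$, the optimal costs of the zero-temperature process and the auxiliary MDP differ by $O(N^3/\kappa)$, uniformly in the discount factor. We also find the order of the minimal expected time for every $\kappa$.
- At zero temperature, with a small discount factor and $\kappa\approx0.385N^3$, the list gives a wrong action for large $N$.

The proofs use the known link between zero-temperature dynamics and bootstrap percolation, see for example [8]. Our potential function adapts the rectangle merging of Aizenman and Lebowitz [6]. Empty double rows are the standard obstruction to fast bootstrap percolation, as in [7]. A deterministic relative of the control problem is the 2-burning process [9]. We also need a quantitative version of the theorem of [1]. We prove it by interchange arguments, of the kind used in stochastic scheduling [10], after correcting some transition probabilities.

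Section 2 defines the model and states the results. Section 3 contains the analysis and Section 4 lists what remains open. Supplementary Materials A and B contain the computations for the auxiliary MDP.

## 2 The two-dimensional low-temperature Ising STMDP

### 2.1 Definition of the process

Let $V=(\mathbb Z/N\mathbb Z)^2$, with $N\ge11$ throughout. For $h\in(0,1)$ let
$$H(\sigma)=-\tfrac12\sum_{\{v,v'\}\text{ edge}}\sigma(v)\sigma(v')-h\sum_v\sigma(v).$$
We identify a configuration with its set of plus sites, so that the target is $V$. A Metropolis step *updates* a uniformly chosen site, flipping it with probability $\min\{1,e^{-\beta\,\delta H}\}$, where $\delta H$ is the change in energy. For $\beta=\infty$, the updated site becomes plus if it has at least two plus neighbours, and minus otherwise. For $\beta<\infty$, a step violates this rule with probability at most $e^{-\beta\Delta}$, where $\Delta=2\min\{h,1-h\}$.

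At each epoch $t=0,1,\dots$ the decision maker sees the configuration $X_t$ and flips at most one spin. Then $\kappa$ Metropolis steps produce $X_{t+1}$. Policies may depend on the history.

### 2.2 The reachability objective

Let $\gamma\in(0,1)$ be the discount factor per epoch. It corresponds to $\lambda^\kappa$ in the STMDP of [1] and to $\lambda$ in their auxiliary MDP. Maximizing their discounted reward is equivalent to finding the optimal cost
$$c_{\beta,\kappa}(\sigma)=\inf_\pi\mathbb E^\pi_\sigma\sum_{t\ge0}\gamma^t\,\mathbf 1\{X_t\ne V\}.$$
An action is *optimal* at $\sigma$ if it attains the minimum in the Bellman equation for this cost [5, Chapters 6 and 7].

For $\beta=\infty$ we write $c_\kappa$ and also allow $\gamma=1$. Let $\tau=\min\{t:X_t=V\}$. The minimal expected time, counted in Metropolis steps, is
$$T_\kappa(\sigma)=\kappa\inf_\pi\mathbb E^\pi_\sigma\tau .$$
The effect of temperature is measured by
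$$\zeta=\frac{\kappa e^{-\beta\Delta}}{(1-\gamma)^2}\quad(\beta<\infty),\qquad \zeta=0\quad(\beta=\infty).$$

### 2.3 The auxiliary MDP and main results

A *rectangle* $R$ is a product of two arcs, of width $i$ and height $j$ in $\{2,\dots,N-2,N\}$. It is a *stripe* if exactly one side has length $N$. Its *state* is
$$z(R)=(x,y)=\big((N-1-i)_+,\,(N-1-j)_+\big),$$
which records the growth still needed. We put $n=x+y$. There are five *basic actions*.

- $F$ and $J$ flip a minus spin at distance 1 and 2, respectively, straight above or below a non-corner site of $R$. They are $a_{11}$ and $a_{12}$ in [1]. We call them *vertical*.
- $\bar F$ and $\bar J$ are their *horizontal* mirror images ($a_{21}$ and $a_{22}$).
- $D$ flips a spin diagonally adjacent to a corner ($a_0$).

In the auxiliary MDP, $\beta=\infty$ and the dynamics runs until absorption after each action. We denote its optimal cost by $\hat c(z)$. With $\gamma_c=15/17$, the list of [1, Theorem 3.1] reads as follows for $x\le y$. The case $x>y$ is its mirror image.

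**Table 1.**

| State | Action |
|---|---|
| $(0,1)$, $(0,3)$ | $F$ |
| $(0,2)$, $(1,2)$ | $J$ |
| $(2,2)$ | $J$ or $\bar J$ |
| $(0,y)$ with $y\ge4$ | $F$ if $\gamma>\gamma_c$; $J$ if $\gamma<\gamma_c$; either if $\gamma=\gamma_c$ |
| all other states except $(0,0)$ | $D$ |

Our main result transfers this table to the original process.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $N\ge11$, and suppose that*
$$\rho:=(2/\gamma)^{C_0N}\big(e^{-\kappa/(2N^2)}+\zeta\big)<1 .$$

1. *If $|\gamma-\gamma_c|>\rho$, then at every rectangle $R\ne V$ every optimal action of the Ising STMDP is of the type given in Table 1. Conversely, every flip of that type is optimal, except possibly in the states $(1,2)$, $(2,1)$ and $(2,2)$, where the position along the side may matter.*
2. *If $|\gamma-\gamma_c|\le\rho$, the same holds outside the states $(0,y)$, $y\ge4$, and their mirror images. At $(0,y)$ with $y\ge 4$, every optimal action is of type $F$ or $J$.*

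For fixed $h$ and $\gamma\in(0,1)\setminus\{\gamma_c\}$, part 1 applies when $\kappa\ge CN^3$ and $\beta\ge C(N+\log\kappa)$, with $C=C(\gamma,h)$. For $\beta=\infty$ and $\kappa\ge CN^3$ it also covers the expected time, that is, $\gamma=1$.

The second result has no restriction on $\kappa$.

**Theorem 2.2.** *Let $N\ge11$ and $\kappa\ge1$, and let $R\ne V$ be a rectangle with state $z=(x,y)$. The following hold with absolute constants.*

1. *For all $\beta$ and $\gamma$ allowed in Section 2.2, $\ |c_{\beta,\kappa}(R)-\hat c(z)|\le CN^3/\kappa+\zeta$.*
2. *At zero temperature, $\ T_\kappa(R)=\kappa\big(\tfrac32\max\{x,y\}+\tfrac34\min\{x,y\}\big)+O(\kappa\sqrt n+N^3)$.*
3. *At zero temperature,*
$$T_\kappa(R)\asymp\begin{cases}\kappa nN,&\kappa n\le N,\\ \sqrt{\kappa nN^3},&N\le\kappa n\le N^3,\\ \kappa n,&\kappa n\ge N^3.\end{cases}$$

The third result shows that, for small $\gamma$, the order $N^3$ in Theorem 2.1 is necessary.

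**Theorem 2.3.** *Let $\beta=\infty$, fix $\gamma\in(0,5/36)$, and suppose that $\kappa/N^3\to\alpha\in(3/8,19/48)$. For large $N$, every optimal action at the stripe with state $(0,3)$ is of type $J$, whereas Table 1 prescribes $F$.*

*Remark.* For a $2\times2$ seed, two time scales appear. Filling a whole row takes order $N^3$ steps, and this is the scale for exact optimality. Settling the neighbourhood of a corner takes only order $N^2$ steps. By Theorem 2.2, the auxiliary MDP predicts the optimal time to leading order when $\kappa\gg N^2$, and underestimates it by an unbounded factor when $\kappa\ll N^2$.

## 3 Analysis of the low-temperature Ising STMDP

### 3.1 Additional notation and terminology

The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line. Put $s=\kappa/N^2$.

Run one policy at inverse temperatures $\beta$ and $\infty$, with the same updated sites. The two copies separate within $t$ epochs with probability at most $t\kappa e^{-\beta\Delta}$. Summing against $\gamma^t$ gives the following fact.

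**(P)** *The costs of any policy at $\beta$ and at $\infty$ differ by at most $\zeta$.*

From now on $\beta=\infty$ unless stated otherwise. The dynamics is then *monotone*: common updates preserve inclusion of configurations. By value iteration, $c_\kappa(\sigma)$ is nonincreasing in $\sigma$.

A set is *stable* if each of its sites has at least two neighbours in it. The *core* of a configuration is its largest stable subset. The dynamics never shrinks the core. A site with two core neighbours joins the core when it turns plus.

In one *round* of bootstrap percolation, every site with at least two infected neighbours becomes infected. The set eventually infected from $A$ is its *closure* $\langle A\rangle$. The dynamics started from $A$ stays inside $\langle A\rangle$, and increases to $\langle A\rangle$ if $A$ is stable.

Let $q=(1-\frac1{2N^2})^{-1}$. The waiting time $\theta$ for an update of a given site has $\mathbb Eq^\theta=2$. For any random time $\theta$, the inequalities of Markov and Jensen give
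$$\mathbb P(\theta>k)\le e^{-k/(2N^2)}\,\mathbb Eq^\theta,\qquad \mathbb E\theta\le2N^2\log\mathbb Eq^\theta. \tag{1}$$

**Lemma 3.1.** *Start the dynamics from a stable set $A$. If $A$ infects $v$ within $m$ rounds, then $v$ is in the core from a time $\theta_v$ on, where $\mathbb Eq^{\theta_v}\le4^m$.*

*Proof.* Put $\theta_v=0$ on $A$. Otherwise choose two neighbours $v',v''$ infected in earlier rounds, and let $\theta_v$ be the first update of $v$ after $\max\{\theta_{v'},\theta_{v''}\}$. Then $\mathbb Eq^{\theta_v}\le2(\mathbb Eq^{\theta_{v'}}+\mathbb Eq^{\theta_{v''}})$, and induction finishes the proof. ∎

**Lemma 3.2.** *Let $A$ be stable, let $a$ be a site, and start the dynamics from $A\cup\{a\}$.*

1. *The first time $\theta'$ at which the configuration is stable satisfies $\mathbb Eq^{\theta'}\le4$.*
2. *If $A=R$ is a rectangle with longest side $\ell$, the dynamics is absorbed in a rectangle $R'\supseteq R$ at a time $\theta$ with $\mathbb Eq^\theta\le C^\ell$.*

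*Proof.* Initially only $a$ can be a plus site outside the core. If $a$ is not adjacent to the core, one further such site may appear, adjacent to both $a$ and the core. Now suppose that the plus sites outside the core form a path of at most two sites hanging from it. There are no triangles, so a new plus site adjacent to this path is also adjacent to the core. It closes a loop and joins the core.

Hence at most two plus spins are ever removed. While the configuration is unstable, each step removes one with probability at least $N^{-2}$. This proves part 1.

For part 2, note that $\langle R\cup\{a\}\rangle$ has at most four more lines (rows or columns) than $R$ when $a$ is within distance 2 of $R$. A more distant $a$ is simply removed. At time $\theta'$ the configuration is connected and contains $R$.

Enlarge the infected product set $Q=R$ one line at a time. If $Q$ does not contain the configuration, connectedness gives an infected site in a line bordering $Q$. If $Q$ has a side of length $N-1$, the missing line borders $Q$ on both sides. In either case that line is infected within $\ell+3$ rounds. So the closure is a rectangle and is reached within $4(\ell+3)$ rounds. Apply Lemma 3.1 to its at most $(\ell+3)^2$ sites. ∎

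We call $\xi=z(R)-z(R')$ the *gain* of the action.

### 3.2 The auxiliary MDP

Besides the basic actions there are three kinds. *End flips* are defined like $F,J,\bar F,\bar J$, but opposite a corner site. *Inert actions* are doing nothing and flipping a site at distance at least 3; their gain is zero. *Removals* flip a plus spin.

**Lemma 3.3.** *There are $\varepsilon,\varepsilon'\in[0,1/432]$, depending only on $N$, such that the nonzero gains have the probabilities below, up to mirror symmetry.*

| Action | State | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|---|---|
| $F$ | $y\ge2$ | | $2/3$ | | |
| $F$ | $y=1$ | | $3/4$ | | |
| $J$ | $y\ge3$ | | $7/27$ | | $5/27$ |
| $J$ | $y=2$ | | $31/144$ | | $57/144$ |
| $D$ | $x,y\ge2$ | $1/9$ | $1/9$ | $1/3$ | |
| $D$ | $x=1,\ y\ge2$ | $13/108$ | $1/9-\varepsilon$ | $19/54+\varepsilon$ | |
| $D$ | $x=y=1$ | $13/108-\varepsilon'$ | $13/108-\varepsilon'$ | $10/27+2\varepsilon'$ | |

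*The gain of an end flip is stochastically dominated by that of the corresponding basic action. The end flip corresponding to $J$ at $y=2$ has gain zero with probability $4/9$.*

The proof is in Supplementary Material A. We call the first row for each action its *bulk law*.

The last two rows differ from [1, Lemma 5.6], which has $\frac18,\frac19,\frac{25}{72}$ and $\frac18,\frac18,\frac{13}{36}$. The enumeration there omits some paths along which the flipped spin is stabilized across the periodic boundary. We therefore solve the auxiliary MDP afresh. The correction turns out to leave Table 1 unchanged.

Consider the MDP on $\mathbb Z_{\ge0}^2$ whose only actions are the basic ones, with these laws. As in [1], this adds fictitious actions on sides of length 2. Proposition 3.5 shows that they are never optimal and that end flips and inert actions do not help. By monotonicity, neither do removals. Its optimal cost is therefore $\hat c$, and we use that notation for it.

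**Lemma 3.4.** *The function $\hat c$ is nondecreasing in each coordinate, with increments at most $3/2$. If $z\le z'$ coordinatewise and $\xi$ is the gain of any action at $z'$ other than a removal, then*
$$\hat c(z)\le1+\gamma\,\mathbb E\,\hat c\big((z-\xi)_+\big). \tag{2}$$

*Proof.* Let $z\ne0$. We claim that $\min\{\xi,z\}$ is stochastically dominated by the gain of a basic action at $z$. For a vertical action, use the same action if $y\ge2$ and $F$ if $y=1$; the case $y=0$ is trivial. Horizontal actions are symmetric. The three laws of $D$ increase stochastically down the table, which handles $x,y\ge1$. Their marginals have mean at most $1/2$, so $F$ or $\bar F$ dominates on an axis.

By the claim, value iteration preserves monotonicity. Inequality (2) then follows from the Bellman equation. Finally, $F$ gives $\hat c(x,y)\le1+\frac13\hat c(x,y)+\frac23\hat c(x,y-1)$, which bounds the increments. ∎

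Define the *gap* of an action $a$ with gain $\xi$ by $G_a(z)=1+\gamma\mathbb E\hat c(z-\xi)-\hat c(z)$.

**Proposition 3.5.** *Let $\gamma\in(0,1]$, and let $z\ne0$ with $x,y\le N$. The actions in Table 1 have gap zero. All other basic actions, end flips and inert actions have gap at least $(\gamma/2)^{CN}$, with one exception. For the unlisted one of $F,J$ at $(0,y)$, $y\ge4$, and for its mirror image, this bound is multiplied by $|\gamma-\gamma_c|$.*

The proof is in Supplementary Material B. Each basic action has nonzero gain with probability at least $4/9$. So the number $\hat\tau$ of actions used by Table 1 in the auxiliary MDP satisfies $\mathbb E\hat\tau\le5N$.

### 3.3 A lower bound for all policies

At finite $\kappa$, a flipped spin may survive until the next epoch and start a new cluster. The next result shows that this is worth little when $s$ is large.

**Proposition 3.6.** *For every $\kappa\ge1$, $\gamma\in(0,1]$ and rectangle $R$,*
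$$c_\kappa(R)\ge\frac{\hat c(z(R))}{1+72e^{-s/2}} .$$

*Proof.* For a nonempty family $\mathcal R$ of rectangles, let $W_1$ and $W_2$ be the sums of their widths and heights. Put
$$z(\mathcal R)=\big((N-1-W_1)_+,(N-1-W_2)_+\big),\qquad\Phi(\mathcal R)=\hat c(z(\mathcal R))-12(|\mathcal R|-1).$$
Two rectangles at $\ell^\infty$-distance at most 4 can be replaced by one containing both, while each $W_k$ grows by at most 4. This allows for rounding a side of length $N-1$ up to $N$. By Lemma 3.4, such a merge does not decrease $\Phi$.

Fix a policy. We construct families $\mathcal R_t$ that cover $X_t$ and whose members are at mutual $\ell^\infty$-distance at least 5. Start with $\mathcal R_0=\{R\}$. The union $U$ of $\mathcal R_t$ equals its own closure. If the action adds no site outside $U$, keep the family.

Suppose that the action adds $a\notin U$. By monotonicity, $X_{t+1}$ is contained in the configuration obtained from $U\cup\{a\}$ with the same updates. Call the epoch *bad* if that configuration is not stable. By Lemma 3.2 and (1), this has probability at most $4e^{-s/2}$. There are two cases.

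- The site $a$ is within graph distance 2 of a member $Q$. Then $\langle Q\cup\{a\}\rangle$ lies within $\ell^\infty$-distance 2 of $Q$, so it does not interact with the other members. If the epoch is bad, replace $Q$ by $\langle Q\cup\{a\}\rangle$. Otherwise the final rectangle $Q'$ is already determined, and we replace $Q$ by $Q'$.
- The site $a$ is at distance at least 3 from all members. Then only $a$ can change. If the epoch is bad, add a $2\times2$ square containing $a$.

Merge until the separation is restored, and call the result $\mathcal R_{t+1}$.

In the first case, let $\xi$ be the gain of the action at $Q$, completing the relaxation with independent updates if necessary. Otherwise let $\xi=0$. With $z=z(\mathcal R_t)$ we have
$$\Phi(\mathcal R_{t+1})\ge\hat c\big((z-\xi)_+\big)-12(|\mathcal R_t|-1)-18\cdot\mathbf 1\{\text{bad}\}.$$
Since $z\le z(Q)$, inequality (2) gives
$$\Phi(\mathcal R_t)\le1+72e^{-s/2}+\gamma\,\mathbb E[\Phi(\mathcal R_{t+1})\mid\text{past}].$$

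At time $\tau$ the family covers $V$, so $\Phi\le0$. Iterating up to $\min\{\tau,M\}$ yields
$$\hat c(z(R))\le(1+72e^{-s/2})\,\mathbb E\sum_{t<\tau}\gamma^t+3N\gamma^M\,\mathbb P(\tau>M).$$
If the policy has finite cost, the last term vanishes as $M\to\infty$. ∎

### 3.4 Proof of Theorem 2.1

Consider the policy that follows Table 1 and does nothing after each flip until the dynamics is absorbed. By Lemma 3.2 and (1), the expected number of extra epochs per flip is at most $\sum_{k\ge1}C^Ne^{-ks/2}$. Since $\rho<1$, this is at most $2C^Ne^{-s/2}$. Together with $\mathbb E\hat\tau\le5N$ and Proposition 3.6, this gives
$$|c_\kappa(R)-\hat c(z(R))|\le C^Ne^{-s/2}\quad\text{for all rectangles }R. \tag{3}$$

Let $c_{\beta,\kappa}(R,a)$ be the optimal cost when the first action is $a$. Suppose first that $a$ is not a removal. Discard the event that absorption takes more than $\kappa$ steps, on which the future cost is nonnegative, and use (3) on its complement. This gives
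$$c_\kappa(R,a)-c_\kappa(R)\ge G_a(z(R))-C^Ne^{-s/2}.$$
By monotonicity a removal costs at least as much as doing nothing. So the same bound holds for removals, with the gap of an inert action. By (P),
$$c_{\beta,\kappa}(R,a)-c_{\beta,\kappa}(R)\ge G_a(z(R))-C^Ne^{-s/2}-2\zeta .$$

For $C_0$ large, the sum of the two error terms is at most $\rho$ times the bound $(\gamma/2)^{CN}$ of Proposition 3.5. Hence no action excluded by the theorem is optimal.

For the converse, the symmetries of the torus that preserve $R$ act transitively on the $D$-sites. For a stripe, they also act transitively on the $F$-sites and on the $J$-sites. So if one of these flips is optimal, all flips of its type are. ∎

### 3.5 Proof of Theorem 2.2

**Part 1.** By (P) we may take $\beta=\infty$. Proposition 3.6 gives $c_\kappa\ge\hat c-CNe^{-s/2}\ge\hat c-CN/s$. For the upper bound we construct a policy that usually waits only for local relaxation.

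Call a state *regular* if Table 1 prescribes an action with its bulk law there, and *exceptional* otherwise. The exceptional states are those with $\min\{x,y\}=1$ or $\max\{x,y\}\le2$. The auxiliary chain spends $O(1)$ epochs in them on average. Indeed, from $(1,y)$ with $y\ge3$ it reaches an axis with probability at least $17/36$ per epoch, and from $\max\{x,y\}\le2$ it needs at most four moves. Its regular states form at most two runs, one of non-stripes and one of stripes.

The policy produces rectangles $R_0=R,R_1,\dots$. At the $k$-th flip the configuration $\sigma_k$ is stable and has closure $R_k$. In an exceptional state, the policy waits until $\sigma_k=R_k$, follows Table 1, and waits for absorption. In particular, each run starts from a full rectangle.

During a run, it waits only until the configuration is stable and contains a *work box* $B_k\subseteq R_k$. For a non-stripe this is the $2\times2$ box in the upper right corner, and $D$ is applied at that corner. For a horizontal stripe it is the $3\times2$ box formed by the top two rows in three fixed columns, and the flip is made above the middle column. Vertical stripes are symmetric.

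Let $a$ be such a flip. With common updates, the dynamics from $\sigma_k\cup\{a\}$ lies between those from $B_k\cup\{a\}$ and $R_k\cup\{a\}$. Let $B_k'$ and $R_k'$ be the final rectangles of these two. Their gains are ordered and have the same bulk law, so they agree almost surely.

The limit of the middle process equals its own closure and contains $R_k$ and $B_k'$. It therefore equals $R_k'=:R_{k+1}$. The policy can read off $R_{k+1}$ as the closure of the configuration, once the latter is stable. Thus $z(R_k)$ is exactly the auxiliary chain. Moreover $B_{k+1}\subseteq B_k'$. By Lemma 3.2 and (1), stability and the next work box are reached after $O(N^2)$ steps on average.

At the end of a run, wait likewise for the work box of the last rectangle. The configuration then contains the first rectangle of the run and all its work boxes. For non-stripes, these contain an up-right path joining opposite corners of the last rectangle. For stripes, they contain a full row and a column crossing the last stripe. Either set infects the last rectangle within $2N$ rounds. By Lemma 3.1 and (1), it fills in $O(N^3)$ steps on average. Absorption after an exceptional flip also takes $O(N^3)$ steps on average.

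Let $\theta_k$ be the number of steps needed after the $k$-th flip. We have shown that
$$\mathbb E\sum_k\theta_k\le CN^2\,\mathbb E\hat\tau+CN^3\le CN^3 .$$
The $k$-th flip occupies at most $1+\theta_k/\kappa$ epochs. Hence $\tau\le\hat\tau+\sum_k\theta_k/\kappa$, and $c_\kappa(R)\le\hat c(z)+CN^3/\kappa$.

**Part 2.** Let $\gamma=1$ and
$$\varphi(x,y)=\tfrac98(x+y)+\tfrac38|x-y|=\tfrac32\max\{x,y\}+\tfrac34\min\{x,y\}.$$
Table 1 gives $\hat c(0,y)=\frac32y+O(1)$. By Lemma 3.4, $\hat c=\varphi+O(1)$ on the set $\min\{x,y\}\le2$.

Until the auxiliary chain enters this set, it uses the bulk law of $D$. During that time $x+y$ has drift $-8/9$, and $x-y$ is a martingale with increments bounded by 1. The entrance time has mean $O(n)$. Optional stopping gives $\hat c(z)=\varphi(z)+O(\sqrt n)$, and part 1 completes the proof.

**Part 3.** Put $w=\kappa n$. An action lowers $x+y$ by at most 2, so $n/2\le\hat c(z)\le3n/2$ for $\gamma=1$. For $w\ge N^3$, the claim follows from part 1 and Proposition 3.6. Assume from now on that $w\le N^3$.

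*Upper bound.* Suppose that two adjacent sites each have a neighbour in the core. Both can be added to the core in at most four epochs on average. If only one is minus, flip it. If both are minus, flip one, and flip the other at the next epoch if it is still minus. This attempt fails only if the first site is updated before the second, which has probability at most $1/2$.

Let $L=\lceil\sqrt{w/N}\,\rceil\le N$, and write $R=[1,i]\times[1,j]$. Select the double columns $\{k,k+1\}$ for
$$k\in\{1,1+L,\dots\}\cap[1,i-1]\quad\text{and}\quad k\in\{i-1,i-1+L,\dots\}\cap[1,N-1].$$
At most $3N/L$ of them lie within the columns of $R$, and at most $(N-i)/L$ do not. Select double rows in the same way.

Build this grid one pair of sites at a time, skipping pairs inside $R$. Begin with the double row $\{1,2\}$, continue with the double columns, and finish with the other double rows. Since $N-i\le2x$ and $N-j\le2y$, at most $8Nn/L$ pairs are needed. This takes $O(wN/L)$ steps on average. If $w\le N$, then $L=1$, the grid is all of $V$, and we are done.

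Otherwise do nothing for $\lceil8LN^2/\kappa\rceil$ epochs. The holes of the grid have sides at most $L$, so they are infected within $2L$ rounds. By Lemma 3.1 and (1), a given site is now outside the core with probability at most $16^Le^{-4L}\le1/L$. As $|V\setminus R|\le2Nn$, at most $2Nn/L$ such sites remain on average.

The core has closure $V$. So until the target is reached, some minus site has two core neighbours, and flipping it enlarges the core. The total expected time is therefore $O(wN/L+LN^2+\kappa)=O(\sqrt{wN^3})$.

*Lower bound.* Assume that $y\ge x$, and put $\ell=\lceil\frac14\sqrt{w/N}\,\rceil\le N/2$. The $y+1$ rows that miss $R$ contain $M\ge nN/(16\ell)$ disjoint blocks of height 2 and length $2\ell$.

Consider a block in which the decision maker flips no spin. A column of the block other than the two end columns can get its first plus only after an adjacent column has had one. Hence the block can fill only if the $\ell$ columns nearest to one of its ends are updated in order, from that end inwards. Within $k=\lfloor\ell N^2/50\rfloor$ steps, this has probability at most
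$$2\binom k\ell\Big(\frac2{N^2}\Big)^\ell\le2\Big(\frac{2e}{50}\Big)^\ell\le\frac14 .$$

This event depends only on the update sequence, not on the policy. By Markov's inequality, with probability at least $1/2$ it fails for at least $M/2$ blocks. Then either $\kappa\tau>k$, or each of these blocks has received a flip and $\tau\ge M/2$. Therefore
$$T_\kappa(R)\ge\tfrac12\min\Big\{\frac{\ell N^2}{50},\frac{wN}{32\ell}\Big\},$$
which has the claimed order in both remaining regimes. ∎

### 3.6 Proof of Theorem 2.3

Generate the updates by independent rate-one Poisson clocks at the sites. An epoch then lasts $(\alpha+o(1))N$ time units. All such estimates hold with probability tending to one.

Let $E_1,E_2,E_3$ and $E_0$ be independent exponential variables, the first three of rate 1 and the last of rate 2. Since $\mathbb E\min\{E_1,S\}=1-\mathbb Ee^{-S}$ for $S\ge0$ independent of $E_1$,
$$\mathbb E\min\{E_1,E_2+E_3\}=\tfrac34,\qquad\mathbb E\min\{E_1,E_0+E_2+E_3\}=\tfrac56. \tag{4}$$

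*A gap of three rows is unlikely to close in one epoch.* Number its rows 1 to 3. Only a flip in the middle row, say at $(0,2)$, has closure $V$. Until one of the two fronts has advanced $K=\lfloor N/2\rfloor-2$ columns, the process agrees with the one in an infinite channel.

In that channel, let $t_k$ be the first time that column $k\ge1$ contains a plus. We may assume that $t_1<\infty$. This first plus lies in an outer row, say at $(k,1)$, and belongs to the core. To reach column $k+1$, either $(k+1,1)$ must be updated, or first $(k,3)$ and then $(k+1,3)$. By (4), the conditional mean of $t_{k+1}-t_k$ is at least $3/4$.

Call column $k$ *slow* if $(k-1,3)$ is minus at time $t_k$. In that case one of $(k-1,3)$ and $(k,2)$ must turn plus before $(k,3)$ can, and the conditional mean is at least $5/6$. Column $k+1$ is slow whenever $(k+1,1)$ is updated before $(k,3)$, which has conditional probability $1/2$.

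The increments are dominated by rate-one exponentials. The weak law for martingale differences gives $t_K\ge(\frac{19}{24}-o(1))K$, and the same holds for the left front. Closing the gap thus takes at least $(\frac{19}{48}-o(1))N$ time units, which exceeds one epoch.

The stripe with state $(0,3)$ has a gap of four rows. After any first action other than $J$, the configuration $X_1$ lies in a stripe with a gap of three rows. By monotonicity, $\mathbb P(\tau\le2)=o(1)$ uniformly over the second action. Hence $\mathbb E\gamma^\tau\le\gamma^3+o(1)$.

*The action $J$ followed by $F$ can finish in two epochs.* Number the four rows 1 to 4 and flip $(0,2)$. With probability $5/27$ this site enters the core, after a time that is bounded in probability. By the law of large numbers, $(k,1)$ is then in the core by time $|k|+o(N)$, uniformly for $|k|\le N/2$. Following the clocks of row 2 after a suitable delay $o(N)$ gives the same for $(k,2)$.

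At the next epoch flip $(0,3)$. It enters the core with probability $3/4-o(1)$. Suppose that column $k$ has a core site in row 3 or 4. Then the next column gets one within a time distributed as $\min\{E_1,E_2+E_3\}$, provided that row 2 is filled that far.

By (4), the successive clock times defined in this way reach column $k$ at time $\alpha N+\frac34|k|+o(N)$. Since $\alpha>1/8$, row 2 always stays ahead of them. All columns are thus reached within $(\frac38+o(1))N$ time units of the second flip. The remaining sites fill in $O(\log N)$ further time units. As $\alpha>3/8$, this fits into one epoch.

This policy has $\mathbb E\gamma^\tau\ge\frac5{36}\gamma^2-o(1)$, which exceeds $\gamma^3+o(1)$ for large $N$. Minimizing the cost is equivalent to maximizing $\mathbb E\gamma^\tau$, so the theorem follows. ∎

## 4 Discussion

For rectangular droplets at zero temperature, we have found the order of the minimal expected time for every adjustment time. For a fixed discount factor other than $15/17$, we have also shown that the auxiliary MDP predicts the optimal actions once $\kappa$ is a large multiple of $N^3$ and the temperature is low enough.

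Several questions remain open. We do not identify the optimal actions at non-rectangular configurations. The condition on $\beta$ is only sufficient; its linear dependence on $N$ comes from the exponentially small bound in Proposition 3.5. Theorem 2.1 needs $\kappa$ of order at least $N^3\log(2/\gamma)$, so it does not cover $\gamma=\lambda^\kappa$ with $\lambda$ fixed and $N$ large. Finally, we do not know the leading constant of the optimal time from a small seed when $\kappa=O(N^2)$.

## Supplementary Material A: computation of the transition probabilities

We prove Lemma 3.3. Let $a$ be the flipped site. A new line is gained exactly when one of its sites enters the core. Within any set of sites, each is equally likely to be updated first.

**Action $F$.** The site $a$ enters the core if one of its two lateral neighbours is updated before it. For $y=1$, the site across the gap also serves. This gives $2/3$ and $3/4$.

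**Action $J$.** Let $m$ be the number of sites adjacent to both $a$ and $R$. Thus $m=1$ for $y\ge3$ and $m=2$ for $y=2$. With probability $m/(m+1)$, such a site $b$ turns plus before $a$ is removed.

The site $a$ can then be stabilized from the left or from the right. On each side this takes two updates, first beside $b$ and then beside $a$. If $m=2$, it is also stabilized by an update of the other connecting site. Counting $a$ itself, $m+2$ sites compete at each stage. So $a$ is removed with conditional probability
$$\frac1{m+2}+\frac2{(m+2)^2}+\frac2{(m+2)^3},$$
which is $17/27$ for $m=1$ and $13/32$ for $m=2$. The gain is therefore 2 with probability $5/27$ and $57/144$, respectively.

The gain is zero if $a$ is removed at once, or if $a$ and then $b$ are removed before anything else changes. If $b$ has $k$ lateral neighbours adjacent to $R$, this has probability
$$\frac1{m+1}+\frac m{(m+1)(m+k)(k+1)} .$$
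For $k=2$ the values are $5/9$ and $7/18$. For the end flip at $y=2$, we have $k=1$ and the value is $4/9$.

A vertical end flip is a basic action for the horizontal stripe spanned by $R$. The stated domination therefore follows from monotonicity.

**Action $D$.** Let $a$ be diagonal to the upper right corner. Let $b$ lie above that corner and $b'$ to its right. Each of $a,b,b'$ is updated first with probability $1/3$. If it is $a$, the gain is zero. Suppose that it is $b$, and assume for now that $x\ge2$.

If $y\ge2$, then $a$ enters the core exactly when $b'$ is updated before it, which has probability $1/2$. The gain is zero if $a$ is the first of three sites to be updated and $b$ is then the first of two. So the gains $0,(0,1),(1,1)$ have conditional probabilities $\frac16,\frac13,\frac12$.

If $y=1$, the site above $b$ can also turn plus, and after it the site above $a$. This remains possible after the row of $b$ has started to grow. Hence $a$ is removed with probability $\frac13+\frac19=\frac49$. The gain is zero with probability $\frac14\cdot\frac13$. The conditional probabilities are now $\frac1{12},\frac{13}{36},\frac59$.

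If $x=1$, there is one more way to stabilize $a$. Its right neighbour can turn plus once the new row has reached the far end of $R$. This needs $N-3$ advances before either $a$ or $b'$ is updated, and at most two sites can make each advance. So a conditional mass of at most $2^{3-N}$ moves from $(0,1)$ to $(1,1)$. Call this mass $3\varepsilon$ if $y\ge2$ and $3\varepsilon'$ if $y=1$. It depends only on $N$, and $N\ge11$ gives $\varepsilon,\varepsilon'\le1/768$.

The case where $b'$ comes first is the mirror image. Adding the three cases gives the table. ∎

## Supplementary Material B: proof of Proposition 3.5

Let $\gamma<1$ and $r=1/\gamma-1$. Put $u=1-(1-\gamma)\hat c$, which is the maximal value of $\mathbb E\gamma^\tau$. It is symmetric and nonincreasing, and $u(0,0)=1$.

For an action $a$, let $P_a$ be its transition operator, $P_a(\xi)$ the probability of gain $\xi$, and $p_a=1-P_a(0)$. Put
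$$M_a=(1+r)I-P_a,\qquad g_a=M_au=rG_a .$$
Then $g_a\ge0$, and at each $z\ne0$ some basic action has $g_a(z)=0$. Also $g_a-g_b=(P_b-P_a)u$.

Suppose that neither of two actions $a,b$, applied at $z$, changes the law of the other. Then $M_bM_au(z)=M_aM_bu(z)$, that is,
$$(r+p_b)g_a(z)-\sum_{\xi\ne0}P_b(\xi)g_a(z-\xi)=(r+p_a)g_b(z)-\sum_{\xi\ne0}P_a(\xi)g_b(z-\xi). \tag{5}$$
This holds for a vertical and a horizontal action wherever both are available. It holds for $(F,D)$ if $x\ge1$ and $y\ge3$, for $(J,D)$ if $x\ge1$ and $y\ge4$, and for $(F,J)$ if $y\ge4$. When applying (5) we drop nonnegative terms without comment. All decimals are exact values or rigorous roundings.

### Step 1: $F$ is never optimal at $y=2$

The inequality $g_F\ge0$ gives $u(x,y)\ge2u(x,y-1)/(2+3r)$. Hence
$$u(x,y-1)-u(x,y)\le\tfrac32(1-\gamma)u(x,y-1),\qquad u(x,y)\ge(2\gamma/3)^{x+y}. \tag{6}$$
We claim that
$$e_x:=u(x,0)-u(x,1)\ge\tfrac{11}{36}(1-\gamma)u(x,0). \tag{7}$$

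Use induction on $x$, and consider an optimal action at $(x,1)$. If it is $F$, then $u(x,1)\le\gamma u(x,0)$. If it is horizontal, apply the same action at $(x,0)$ and use the induction hypothesis. If it is $D$, then monotonicity and $g_{\bar F}(x,0)\ge0$ give
$$(1+r)u(x,1)\le u(x,0)+\mathbb P(\xi_1=1)\big(u(x-1,0)-u(x,0)\big)\le\big(1+\tfrac{25}{36}r\big)u(x,0),$$
because $\mathbb P(\xi_1=1)/p_{\bar F}\le25/36$. This proves (7).

By (6) and (7),
$$144(g_F-g_J)(x,2)=57e_x-8\big(u(x,1)-u(x,2)\big)\ge5(1-\gamma)u(x,0). \tag{8}$$

### Step 2: small states, and $F$ at $y=1$

We have $u(0,1)=3/(3+4r)$. Put
$$\mu=\frac{11}{11+18r}\in(0,1),\qquad\omega=\frac{r\,u(0,1)}{11+18r},\qquad d(z)=\frac{u(0,1)-u(z)}\omega .$$
Then $d$ is nondecreasing, $d(0,1)=0$ and $d(0,0)=-44/(3\mu)$.

Suppose that an action with $p_a=11/18$ is repeated until the state changes. The resulting value of $d$ is $18+\mu\bar d$, where $\bar d$ is the mean of $d$ at the new state. By (8), $J$ is optimal at $(0,2)$, so $d(0,2)=8.5$.

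At $(1,1)$, repeating $D$ gives $\psi:=82/9-48\varepsilon'\in[9,9.12]$. Thus $d(1,1)\le\psi$, and
$$(g_F-g_D)(1,1)/\omega=\big(\tfrac{10}{27}+2\varepsilon'\big)\tfrac{44}{3\mu}-\tfrac5{36}d(1,1)\ge4 .$$
So only $D$ is optimal there, and $d(1,1)=\psi$.

For $x\ge2$, apply (5) at $(x,1)$ to $F$ and a horizontal action $b$ that is optimal at $(x,0)$. This gives $(r+p_b)g_F(x,1)\ge\frac{31}{144}g_F(x-1,1)$. Hence $g_F(x,1)>0$ for all $x\ge1$.

At $(1,2)$ and $(2,2)$ it remains to exclude $D$. Using $d(2,2)\ge d(1,2)\ge\psi$, we find
$$\begin{aligned}(g_D-g_J)(1,2)/\omega&=\tfrac1{36}d(1,2)+\tfrac{13}{108}\cdot8.5-\big(\tfrac5{48}+\varepsilon\big)\psi\ge0.3,\\ (g_D-g_J)(2,2)/\omega&=\tfrac1{144}\big(8d(2,2)+d(1,2)+48\psi-57\cdot8.5\big)\ge0.19.\end{aligned}$$
So $J$ is optimal in both states. It follows that
$$18+3.17\mu\le d(1,2)\le18+3.22\mu,\qquad18+11.8\mu\le d(2,2)\le18+13\mu .$$
Substituting into the two preceding identities and into the identity in (8), we obtain
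$$\begin{gathered}g_D(1,2)\le0.68\,\omega,\qquad g_D(2,2)\le(0.81+0.75\mu)\omega,\\ 5.3\,\omega\le g_F(0,2)\le(5.81/\mu-0.47)\omega,\\ g_F(1,2)\ge(3.06-0.18\mu)\omega,\qquad g_F(2,2)\ge(3.76+0.70\mu)\omega.\end{gathered}\tag{9}$$

### Step 3: stripes

For $y\ge3$, let $f$ and $f'$ be the values obtained at $(0,y)$ by repeating $F$ and $J$, respectively, until the state changes. Then $f=2u(0,y-1)/(2+3r)$, and
$$(r+\tfrac49)(f-f')=\tfrac13rf-\tfrac5{27}\big(u(0,y-2)-u(0,y-1)\big). \tag{10}$$
If (10) is nonnegative, then $F$ is optimal and (10) equals $g_J(0,y)$. Otherwise $J$ is optimal, and $g_F(0,y)$ is at least the absolute value of (10).

For $y=3$ we have $rf=\omega(22+19r)/(2+3r)\in[\frac{19}3\omega,11\omega]$. Therefore
$$0.53\,\omega\le g_J(0,3)\le2.1\,\omega. \tag{11}$$

If $y\ge4$ and $F$ is optimal at $(0,y-1)$, then (10) equals $rf(2-15r)/36$. This settles all $y\ge4$ for $r\le2/15$, that is, for $\gamma\ge\gamma_c$. It also settles $y=4$ for $r>2/15$. For $r>2/15$ and $y\ge5$, induction and (5) for $(F,J)$ give $(r+\frac49)g_F(0,y)\ge\frac7{27}g_F(0,y-1)>0$.

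### Step 4: the remaining states

Let $x,y\ge1$ and $\max\{x,y\}\ge3$. We show by induction on $x+y$ that the four basic actions other than $D$ have positive gaps. By symmetry and Steps 1 and 2, three cases remain.

**(a) The action $F$ at $y\ge3$.** At $(1,3)$, equation (5) with $D$ and the bounds (9) give
$$(r+\tfrac7{12})g_F(1,3)\ge\tfrac{19}{54}g_F(0,2)-\tfrac23g_D(1,2)\ge\omega .$$
At $(2,3)$, equation (5) with $\bar J$ gives $(r+\frac{11}{18})g_F(2,3)\ge\frac{31}{144}g_F(1,3)$.

In all other states, $D$ is optimal at $(x,y-1)$. Then (5) with $D$ gives $(r+p_D)g_F(x,y)\ge\frac1{10}g_F(x,y-1)$.

**(b) The action $J$ at $y\ge3$.** At $(1,3)$ and $(2,3)$, use $g_J\ge(P_D-P_J)u$, monotonicity and symmetry:
$$\begin{aligned}g_J(1,3)&\ge\tfrac{18}{108}\big(u(0,2)-u(1,2)\big)+\tfrac{20}{108}\big(u(0,2)-u(1,1)\big)\ge1.67\,\omega,\\ g_J(2,3)&\ge\tfrac4{27}\big(u(1,2)-u(2,2)\big)\ge\mu\omega.\end{aligned}\tag{12}$$

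Next consider $(x,3)$ with $x\ge3$. Let $J^\circ$ and $D^\circ$ denote the bulk laws, applied regardless of the state. For every $x'$,
$$M_{J^\circ}u(x',2)\ge(P_J-P_{J^\circ})u(x',2)\ge\big(\tfrac{57}{144}-\tfrac5{27}\big)e_{x'}\ge\tfrac15e_{x'} .$$
By induction, $D$ is optimal at $(x,2)$ and $(x,1)$. Hence $M_{D^\circ}u(x,2)=0$. At $(x,1)$, the laws of $D$ and $D^\circ$ are at total variation distance $\frac1{36}+\varepsilon\le\frac1{32}$. By (6) and (7),
$$M_{D^\circ}u(x,1)\le\tfrac1{32}\big(u(x-1,0)-u(x,1)\big)\le\tfrac1{32}(e_x+5e_{x-1}).$$
The operators $M_{J^\circ}$ and $M_{D^\circ}$ commute. Evaluating both products at $(x,3)$ gives
$$(r+\tfrac59)g_J(x,3)\ge\tfrac1{45}e_x+\tfrac1{15}e_{x-1}-\tfrac5{27}\cdot\tfrac1{32}(e_x+5e_{x-1})\ge\tfrac1{30}e_{x-1}.$$

For $y\ge4$ use (5) with $D$. By (9) and (12),
$$\begin{aligned}(r+\tfrac7{12})g_J(1,4)&\ge\tfrac1{10}g_J(1,3)-\tfrac5{27}g_D(1,2)\ge0.04\,\omega,\\ (r+\tfrac59)g_J(2,4)&\ge\tfrac13g_J(1,3)-\tfrac5{27}g_D(2,2)\ge0.2\,\omega.\end{aligned}$$
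In all other states, $D$ is optimal at $(x,y-1)$ and $(x,y-2)$. Then $(r+p_D)g_J(x,y)\ge\frac1{10}g_J(x,y-1)$.

**(c) The action $\bar J$ at $(2,y)$, $y\ge3$.** Let $b=F$ if $y=3$ or $r\le2/15$, and let $b=J$ otherwise. Then $b$ is optimal at $(0,y)$. Equation (5) for $(\bar J,b)$ gives
$$(r+p_b)g_{\bar J}(2,y)\ge\tfrac7{27}g_{\bar J}(2,y-1)+S_y,\qquad S_y=(r+\tfrac{11}{18})g_b(2,y)-\tfrac{31}{144}g_b(1,y).$$
It suffices to show that $S_3\ge c\,\omega$ and that $S_y\ge0$ for $y\ge4$.

Apply (5) to $(b,D)$ at $(2,y)$, and also at $(1,y)$, where $D$ is optimal by induction. With $Z_y=\sum_{\xi\ne0}P_b(\xi)\,g_D\big((2,y)-\xi\big)$, we obtain
$$\begin{aligned}S_y&\ge\tfrac19g_b(2,y-1)+\tfrac13g_b(1,y-1)-\tfrac5{48}g_b(1,y)-Z_y,\\ (r+\tfrac7{12})g_b(1,y)&\le\tfrac19g_b(1,y-1)+0.355\,g_b(0,y-1).\end{aligned}$$
Since $(r+\frac7{12})^{-1}\le12\mu/7$, these combine to
$$S_y\ge\tfrac19g_b(2,y-1)+0.313\,g_b(1,y-1)-0.064\,\mu\,g_b(0,y-1)-Z_y .$$

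- If $y=3$, then $Z_3=\frac23g_D(2,2)$, and (9) gives $S_3\ge(0.463-0.449\mu)\omega\ge0.014\,\omega$.
- If $y=4$ and $b=J$, then (9), (11) and (12) give $S_4\ge(0.313\cdot1.67-0.064\cdot2.1-\frac5{27}\cdot1.56)\omega>0$.
- In all other cases $g_b(0,y-1)=Z_y=0$, so $S_y\ge0$.

This establishes Table 1.

### Step 5: size of the gaps

We have $\omega\ge r\gamma^2/24$, $\mu\ge11\gamma/18$, $1-\gamma=r\gamma$ and $r+p_a\le1/\gamma$. Together with (6) and (7), these show that each direct lower bound above is at least $cr\gamma^C(2\gamma/3)^N$. On stripes with $y\ge4$ there is the additional factor $|2-15r|\ge17|\gamma-\gamma_c|$.

Each recursive bound loses at most a factor $\gamma/10$ and lowers $x+y$ by one. At most $2N$ such steps occur. Since $G_a=g_a/r$, this proves the stated bounds for basic actions.

An inert action has gap $u(z)\ge(2\gamma/3)^{2N}$. An end flip has a gap at least as large as that of the corresponding basic action. Stripes have no end flips. So the only case left, up to symmetry, is the end flip corresponding to $J$ at $(x,2)$ with $x\in\{1,2\}$. Its probability of zero gain exceeds that of $J$ by $1/18$, and hence
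$$g\ge\tfrac1{18}\big(u(x,1)-u(x,2)\big)\ge\tfrac8{18}\mu\omega .$$

Finally, $\hat c(z)$ is the minimum of the costs of finitely many stationary policies, each continuous in $\gamma\in(0,1]$. Letting $\gamma\uparrow1$ gives the case $\gamma=1$. ∎
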